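# A Short Convergence Proof for Variable-Metric Proximal Gradient Methods with Rank-One Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Decomposed Bilevel Search (DBS) method of Li and Yuan is a proximal gradient method whose metrics are built from a diagonal-plus-rank-one factor. Their main theorem states that admissible metrics are uniformly positive definite and that the method converges linearly under strong convexity. We give a shorter proof of the full statement. After diagonal scaling, the factor is a shear times a stretch. This identity gives the upper and lower metric bounds together, for both versions of the method, with explicit constants.

We also simplify the accompanying result on the scaled proximal step. The step is determined by the fixed point of a contraction on a plane, and one ellipse search certifies accuracy $\epsilon$ in $\mathcal O((d+T_p)\log(1/\epsilon))$ work, where $T_p$ is the cost of a diagonal-metric proximal map. The bilevel solve of Li and Yuan has the bound $\mathcal O((d+T_p)\log^2(1/\epsilon))$.

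**AMS classification.** 90C25, 90C53, 65K05

## 1. Introduction

This paper concerns the composite problem

$$
\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),
$$

where $f$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$, and $h$ is proper, closed and convex. Let $x^*$ be the minimizer. Given a stepsize $\eta>0$ and positive definite matrices $B_k$, the variable-metric proximal gradient method takes $x_{k+1}$ to be the minimizer of

$$
Q_k(z)=f(x_k)+\langle\nabla f(x_k),z-x_k\rangle+h(z)+\frac1{2\eta}\|z-x_k\|_{B_k}^2 .\tag{1}
$$

Linear convergence is well understood once the metrics are bounded above and below. Nesterov [13] tests the model on the segment from $x_k$ to $x^*$, and variable metrics with inexact steps are treated in [7, 9]. Longer arguments give the sharp contraction factor [11, 15]. For a particular quasi-Newton rule, it therefore remains to bound its metrics and to minimize (1) cheaply.

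Product forms are a classical way to control the definiteness and conditioning of quasi-Newton matrices [6]. Low-rank structure also helps with (1). Becker and Fadili [2] reduce a rank-one correction to a scalar equation. Becker, Fadili and Ochs [3] obtain a strongly monotone low-dimensional equation for a semidefinite correction, and a coupled system for a correction of mixed sign.

Li and Yuan [10] build $B_k$ or $B_k^{-1}$ from a factor $D+uv^\top$. Their main theorem [10, Theorem 4.6] gives bounds $mI\preceq B_k^{-1}\preceq MI$ and the rate $(1-\eta\mu m)^k$ for $\eta\le1/(LM)$. To bound the metrics, they estimate both vectors of the rank-one term, invert the factor by the Sherman–Morrison formula, bound the resulting denominator from below, and repeat the estimates for the inverse. To minimize (1), they derive a two-dimensional system from a Lagrangian, an envelope rule and saddle monotonicity. They solve it by an ellipse search backed by nested bisections with interval enclosures.

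Our contributions are the following.

- We prove [10, Theorem 4.6] and its inexact version [10, Corollary 4.7] under the same hypotheses. The metric estimates are replaced by the identity
  $$I+b(a+\omega b)^\top=(I+ba^\top)(I+\omega bb^\top),\qquad a^\top b=0.$$
  The first factor is inverted by changing a sign, and the second is at least $I$. The final descent inequality is Nesterov's argument, also used in [10], and we claim no novelty for it.
- We replace the bilevel solve by a single ellipse search whose analysis is an area comparison. It needs no multiplier, inner bracket or fallback. Its cost has one logarithm, a bound obtained in [10, Proposition 3.5] only under an additional diameter-reduction hypothesis.

The second item combines two known tools. One is the Peaceman–Rachford map [12], with the contraction estimate found in [8]. The other is the use of ellipsoids to locate fixed points [5, 14]. They apply here because the map takes its values in a plane.

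Section 2 fixes notation. Section 3 contains the whole proof of the main theorem. Section 4, which that proof does not use, treats the scaled proximal step and the total cost. Section 5 concludes.

## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_B^2=x^\top Bx$, and

$$
\operatorname{prox}^B_\varphi(w)=\arg\min_z\Big\{\tfrac12\|z-w\|_B^2+\varphi(z)\Big\},
$$

omitting $B$ when $B=I$. We use the convention $0\cdot\infty=0$. For a nonsingular matrix $A$, put

$$
\chi(A)=\max\{\|A\|,\|A^{-1}\|\}\ge1 .
$$

This quantity is submultiplicative and is unchanged by transposition or inversion. For $B\succ0$, the bound $\chi(B)\le M$ means $M^{-1}I\preceq B\preceq MI$. The assumptions on $f$ give

$$
\frac\mu2\|z-x\|^2\le f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\frac L2\|z-x\|^2 .\tag{2}
$$

The next two propositions are standard [1, 4] and are needed only in Section 4.

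**Proposition 2.1 (Proximal maps and strong convexity).** *Let $\varphi$ and $\Psi$ be proper, closed and convex.*

1. *We have $q=\operatorname{prox}_\varphi(w)$ if and only if $w-q\in\partial\varphi(q)$. The maps $I-\operatorname{prox}_\varphi$ and $2\operatorname{prox}_\varphi-I$ are nonexpansive.*
2. *If $\Psi$ is $1$-strongly convex with minimizer $z^*$ and $e\in\partial\Psi(z)$, then $\frac12\|z-z^*\|^2\le\Psi(z)-\Psi(z^*)\le\frac12\|e\|^2$.*

**Proposition 2.2 (Central cut).** *If a line through the center divides an ellipse $\mathcal E$, each half lies in an explicit ellipse of area at most $e^{-1/4}\operatorname{area}(\mathcal E)$.*

*Proof.* After an affine change of variables, the half is $\{\|w\|\le1,\ w_1\le0\}$. On this set,

$$
\tfrac94\big(w_1+\tfrac13\big)^2+\tfrac34w_2^2=\tfrac34\|w\|^2+\tfrac32w_1(w_1+1)+\tfrac14\le1 .
$$

The ellipse so defined has area ratio $4/(3\sqrt3)<e^{-1/4}$. ∎

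## 3. Two-Sided Metrics and Linear Convergence

### 3.1 Admissibility and uniform boundedness

We first recall the metrics of [10]. Fix $0<\theta_1<1<\theta_2$, $0<d_-\le d_+$ and $\bar\omega\ge0$. A *damped pair* $(s,y)$ satisfies

$$
\rho:=s^\top y>0,\qquad \theta_1\le\frac{\rho}{\|s\|^2}\le\frac{\|y\|^2}{\rho}\le\theta_2 .\tag{3}
$$

A *factor for $(s,y)$* is a matrix

$$
Z=D+\frac{r\,(Dy+\omega D^{-1}r)^\top}{\rho},\qquad r=s-D^2y,\tag{4}
$$

where $0\le\omega\le\bar\omega$ and $D$ is a positive diagonal matrix with

$$
d_-I\preceq D^2\preceq d_+I,\qquad y^\top D^2y=\rho .
$$

The last condition is the weak secant equation, and it says that $r^\top y=0$. In particular, the denominator $(Dy+\omega D^{-1}r)^\top Dy$ used in [10] equals $\rho$.

**Definition 3.1 (Admissible metrics).** A matrix $B$ is *admissible* if $B=I$, or if one of the following holds for some damped pair $(s,y)$.

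- **Inverse side.** $B^{-1}=ZZ^\top$, where $Z$ is a factor for $(s,y)$.
- **Hessian side.** $B=ZZ^\top$, where $Z$ is a factor for $(y,s)$.

These are the metrics of [10, Definition 4.1] together with the identity, which DBS uses in its first step, at restarts and when it skips an update. Set

$$
\kappa=\frac{\max\{\theta_2,1/\theta_1\}}{d_-},\qquad
\bar\sigma=(1+\sqrt\kappa)(1+\bar\omega\kappa),\qquad
M_0=\max\{d_+,1/d_-\}\,\bar\sigma^2\ge1 .
$$

**Lemma 3.2 (Shear and stretch).** *On either side, $\chi(D^{-1}Z)\le\bar\sigma$. Consequently, every admissible $B$ satisfies $\chi(B)\le M_0$.*

*Proof.* By (3), both $\|s\|^2$ and $\|y\|^2$ are at most $\kappa d_-\rho$. This bound is symmetric in $s$ and $y$, so it suffices to treat (4). Put $a=Dy/\sqrt\rho$ and $b=D^{-1}r/\sqrt\rho$. The weak secant equation gives $\|a\|=1$ and $a^\top b=0$. Hence $\|b\|^2\le\|a+b\|^2=\|D^{-1}s\|^2/\rho\le\kappa$, and

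$$
D^{-1}Z=I+b(a+\omega b)^\top=(I+ba^\top)(I+\omega bb^\top).
$$

The first factor has inverse $I-ba^\top$, so $\chi(I+ba^\top)\le1+\sqrt\kappa$. The second is symmetric with eigenvalues in $[1,1+\bar\omega\kappa]$. Thus $\chi(D^{-1}Z)\le\bar\sigma$ and $\chi(ZZ^\top)\le\chi(D)^2\bar\sigma^2\le M_0$. ∎

### 3.2 Linear convergence under strong convexity

**Theorem 3.3 (Linear convergence of admissible DBS).** *Let every $B_k$ be admissible, and let $x_{k+1}$ minimize $Q_k$. Then*

$$
mI\preceq B_k^{-1}\preceq MI\qquad\text{for all }k\tag{5}
$$

*holds with $m=1/M_0$ and $M=M_0$. For any constants $0<m\le M$ satisfying (5), and any $0<\eta\le1/(LM)$,*

$$
F(x_k)-F(x^*)\le(1-\eta\mu m)^k\big(F(x_0)-F(x^*)\big).
$$

*Proof.* Lemma 3.2 gives (5). Put $\lambda=\eta\mu m\in(0,1]$, so that $LI\preceq B_k/\eta\preceq(\mu/\lambda)I$. By (2), $F\le Q_k$. Let $\ell$ be the convex function obtained by deleting the last term of (1). Then

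$$
\begin{aligned}
F(x_{k+1})\le Q_k(x_{k+1})&\le Q_k\big(x_k+\lambda(x^*-x_k)\big)\\
&\le(1-\lambda)\ell(x_k)+\lambda\Big(\ell(x^*)+\frac\mu2\|x^*-x_k\|^2\Big)\\
&\le(1-\lambda)F(x_k)+\lambda F(x^*),
\end{aligned}\tag{6}
$$

where the last step uses (2) again. Subtract $F(x^*)$ and iterate. ∎

**Corollary 3.4 (Inexact steps).** *Suppose instead that $Q_k(x_{k+1})\le\min Q_k+\varepsilon_k$. With $\lambda=\eta\mu m$ and $\Delta_k=F(x_k)-F(x^*)$,*

$$
\Delta_{k+1}\le(1-\lambda)\Delta_k+\varepsilon_k,\qquad
\Delta_K\le(1-\lambda)^K\Delta_0+\sum_{j=0}^{K-1}(1-\lambda)^{K-1-j}\varepsilon_j .
$$

*Proof.* The second inequality in (6) holds with $\varepsilon_k$ added on the right. ∎

## 4. Factorization and Planar Search

We now compute the step. Assume $d\ge2$, since every metric is diagonal when $d=1$. Suppose that $B^{-1}=XX^\top$, where

$$
X=DA,\qquad A=A_V\oplus I\ \text{ on }\ V\oplus V^\perp,\qquad\dim V=2,\tag{7}
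$$

with $D$ positive diagonal and $A$ nonsingular. Every nonsingular $D+uv^\top$ has this form: take $V$ to contain $D^{-1}u$ and $v$. The form is preserved by $X\mapsto X^{-\top}=D^{-1}A^{-\top}$, so it covers the Hessian side as well. Write $\sigma=\chi(A)$. For admissible metrics, Lemma 3.2 gives $\sigma\le\bar\sigma$.

Put $\varphi=\eta h\circ D$ and

$$
\Psi(z)=\tfrac12\|z-x\|^2+\varphi(Az),\qquad z^*=\arg\min\Psi=\operatorname{prox}_{\eta h\circ X}(x).
$$

For $B=B_k$ and $x=X^{-1}x_k-\eta X^\top\nabla f(x_k)$, expansion of the square shows that

$$
\eta\,Q_k(Xz)=\Psi(z)+\text{constant}.\tag{8}
$$

It therefore suffices to minimize $\Psi$ for an arbitrary $x$.

### 4.1 A two-dimensional monotone residual

Define

$$
H=AA^\top,\qquad C=(H+I)^{-1}(H-I),\qquad c=Ax,\qquad\Pi=c+V .
$$

For $w\in\mathbb R^d$, set

$$
q=\operatorname{prox}_\varphi(w),\qquad p=w-q,\qquad z(w)=A^{-1}q,
$$

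and

$$
N(w)=c+C(q-p-c),\qquad T(w)=w-N(w).
$$

Here $N$ is the Peaceman–Rachford map for $\varphi+\frac12\|\cdot-c\|_{H^{-1}}^2$. Since $q=D^{-1}\operatorname{prox}_{\eta h}^{D^{-2}}(Dw)$, an evaluation uses one diagonal-metric proximal map. In an orthonormal basis of $V$, the remaining matrix operations involve only $2\times2$ blocks. An evaluation thus costs $\mathcal O(d+T_p)$.

**Lemma 4.1 (Residual properties).** *The map $T$ sends $\Pi$ into $V$ and has a unique zero $w^*$, which lies in $\Pi$. For all $w,w'$,*

$$
\|w-w^*\|\le\sigma^2\|T(w)\|,\tag{9}
$$

$$
\langle T(w)-T(w'),w-w'\rangle\ge\tfrac12\|T(w)-T(w')\|^2,\tag{10}
$$

$$
\tfrac12\|z(w)-z^*\|^2\le\Psi(z(w))-\Psi(z^*)\le\tfrac12\sigma^2\|T(w)\|^2 .\tag{11}
$$

*Proof.* The eigenvalues of $H$ lie in $[\sigma^{-2},\sigma^2]$, so

$$
\|C\|\le\gamma:=\frac{\sigma^2-1}{\sigma^2+1}<1 .
$$

By (7), the range of $C$ lies in $V$. The map $w\mapsto q-p$ is nonexpansive by Proposition 2.1, so $N$ is a $\gamma$-contraction with values in $\Pi$. Banach's fixed-point theorem gives the first assertion.

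The contraction property also gives $(1-\gamma)\|w-w^*\|\le\|T(w)\|$. This implies (9), because $1/(1-\gamma)=(\sigma^2+1)/2\le\sigma^2$. Substituting $N=I-T$ in $\|N(w)-N(w')\|^2\le\|w-w'\|^2$ gives (10).

Finally, $w=q+p$ implies $(H+I)T(w)=2(q-c+Hp)$. Since $p\in\partial\varphi(q)$, the vector

$$
z(w)-x+A^\top p=A^{-1}(q-c+Hp)=\tfrac12(A^\top+A^{-1})T(w)
$$

belongs to $\partial\Psi(z(w))$. Its norm is at most $\sigma\|T(w)\|$, and Proposition 2.1 yields (11). ∎

The conversion of a residual into a subgradient of $\Psi$ follows the proof of [10, Lemma 3.4]. The additional ingredient is the right-hand side of (10), which makes each cut preserve a whole disc around $w^*$.

### 4.2 Certified solve

**Algorithm 1 (Planar search for $\operatorname{prox}_{\eta h\circ X}(x)$).** The input is $x$, the factor (7), and a tolerance $\epsilon>0$.

1. Set $\delta=\epsilon/\sigma$ and choose $R\ge\|c-w^*\|$. By (9), the choice $R=\sigma^2\|T(c)\|$ is always valid.
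2. Let $\mathcal E_0$ be the disc in $\Pi$ with center $c$ and radius $R+\delta/2$.
3. For $j=0,1,\dots$, evaluate $T_j=T(w_j)$ at the center $w_j$ of $\mathcal E_j$.
   - If $\|T_j\|\le\delta$, return $z(w_j)$.
   - Otherwise let $\mathcal E_{j+1}$ be the ellipse of Proposition 2.2 that contains $\{w\in\mathcal E_j:\langle T_j,w-w_j\rangle\le0\}$.

**Proposition 4.2 (Subproblem complexity).** *Algorithm 1 stops after at most*

$$
1+8\log\big(1+2\sigma R/\epsilon\big)
$$

*evaluations of $T$. Its output $z$ satisfies $\|z-z^*\|\le\epsilon$ and $\Psi(z)-\Psi(z^*)\le\epsilon^2/2$.*

*Proof.* The accuracy statements follow from (11). Let $\mathcal K\subseteq\mathcal E_0$ be the disc in $\Pi$ with center $w^*$ and radius $\delta/2$. If $\|T_j\|>\delta$ and $w\in\mathcal K$, then (10) gives

$$
\langle T_j,w-w_j\rangle=\langle T_j,w-w^*\rangle-\langle T_j,w_j-w^*\rangle\le\tfrac12\|T_j\|\big(\delta-\|T_j\|\big)<0 .
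$$

Thus every $\mathcal E_j$ that is constructed contains $\mathcal K$. Comparing areas gives $(\delta/2)^2\le e^{-j/4}(R+\delta/2)^2$, that is, $j\le8\log(1+2R/\delta)$. ∎

*Remark 4.3.* For $X=D+uv^\top$, the set $\Pi$ is the plane searched in [10], up to scaling by $D$, but the cuts are different. Let $p^*$ be the value of $p$ at $w^*$. The proof of Lemma 4.1 gives $x-z^*=A^\top p^*$, and hence

$$
w^*-c=(t^*-v^\top x)D^{-1}u-\xi^*v,\qquad t^*=v^\top z^*,\quad\xi^*=\langle D^{-1}u,p^*\rangle .
$$

These are the two scalar unknowns of [10]. When their search radii $R_t$ and $R_\xi$ are available, one may therefore take $R=\|D^{-1}u\|R_t+\|v\|R_\xi$.

### 4.3 Computational cost

Let $T_g$ be the cost of a gradient. For $0<\epsilon_{\rm out}\le1/2$, put $L_{\rm out}=\log(1/\epsilon_{\rm out})$.

**Corollary 4.4 (Overall complexity).** *Take the metrics and stepsize of Theorem 3.3, let $x_0\in\operatorname{dom}h$, and put $\lambda=\eta\mu m$. Compute each step as $x_{k+1}=Xz$, where $z$ is the output of Algorithm 1 with $\epsilon^2=\eta\lambda\epsilon_{\rm out}$ and $R=\sigma^2\|T(c)\|$. For fixed problem data, the method reaches $F(x_K)-F(x^*)\le\epsilon_{\rm out}$ with total work*

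$$
\mathcal O\big((T_g+(d+T_p)L_{\rm out})\,L_{\rm out}\big).
$$

*Proof.* By (8) and Proposition 4.2, each model error is at most $\lambda\epsilon_{\rm out}/2$. Corollary 3.4 gives $\Delta_k\le(1-\lambda)^k\Delta_0+\epsilon_{\rm out}/2$, so $\mathcal O(L_{\rm out})$ outer steps suffice. Since $\sigma\le\bar\sigma$, it remains to bound $\|T(c)\|$ uniformly in $k$ and $\epsilon_{\rm out}$.

The iterates lie in the bounded set $\{F\le F(x_0)+1\}$, and $\chi(D)$ is uniformly bounded. Hence $c=D^{-1}(x_k-\eta B_k^{-1}\nabla f(x_k))$ is bounded. Write $p(\cdot)=I-\operatorname{prox}_\varphi$ and $p_0=-\eta D\nabla f(x^*)$. Since $p_0\in\partial\varphi(D^{-1}x^*)$, we have $p(D^{-1}x^*+p_0)=p_0$. Also $T(c)=2Cp(c)$, so nonexpansiveness of $p$ gives the uniform bound

$$
\|T(c)\|\le2\|p_0\|+2\|c-D^{-1}x^*-p_0\| .\qquad∎
$$

The search certifies the model value directly. The local Lipschitz assumption on $h$ in [10, Proposition 4.8] is therefore not needed.

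## 5. Conclusions

The weak secant equation makes the scaled DBS factor the product of a shear and a stretch. This identity and the standard chain of inequalities (6) prove the main theorem of [10] at full strength, with explicit constants that also cover the Euclidean steps.

For the scaled proximal step, we have replaced the bilevel algorithm rather than reanalyzed it. The replacement uses the same proximal oracle and saves one logarithm in the worst-case bound. All operation counts assume exact arithmetic, and we have not compared the two solvers numerically.
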